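# Island Size versus Line Capacity: An Approximate Min–Max Theorem for Controlled Islanding of Lattice Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small islands confine a failure better than large ones, but each island must cover its own demand. We study this trade-off on square-lattice grids whose total generation covers their total demand. Let $F^*$ be the least line capacity with which the intact grid can serve its loads. When every node generates or consumes one unit, we prove that the grid can be partitioned in polynomial time into connected self-sufficient islands of $O(F^*+1)$ nodes. This is optimal on every instance, up to a constant factor. For real injections whose magnitudes lie within a fixed ratio, we obtain islands of any prescribed order of size above $F^*$, each with a deficit of at most twice the largest injection. Given a bound on $F^*$, a distributed version achieves three times the largest injection, in a time independent of the number of nodes. For independent, uniformly random unit injections, the optimal island size on $n$ nodes is $\Theta(\log^{3/4}n)$ with high probability.

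## I. Introduction

Intentional controlled islanding protects a power grid by separating it into connected sections that run on their own. With generation spread throughout the network, one may hope for many small sections, so that a fault affects few customers. It is then natural to ask how finely a grid can be divided without shedding load, and whether its nodes can find such a division locally.

Lo Iudice *et al.* [1] let boundary nodes migrate between islands, guided by consensus estimates of the power imbalances. They bound the distance of the final average absolute imbalance from its ideal value. Their result requires a suitable boundary node to exist at every step. Moreover, for a balanced grid the bound grows linearly with the number of islands, and the island sizes are not controlled.

Graph theory offers guarantees based on connectivity. The Győri–Lovász theorem [2], [3], for which a polynomial algorithm was recently found [4], divides a $k$-connected graph into $k$ connected parts of prescribed sizes. Soltan, Yannakakis and Zussman [5] balance both power and size for two islands. Neither result gives many islands in a planar network.

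Geometric results allow many parts but do not make them connected. Laczkovich [6] and Sodin and Tsirelson [7] relate cut inequalities and bounded flows to transport over bounded distances. Leighton and Shor [8] determine that distance for random points in the plane. The transport paths, however, may overlap heavily. Equitable subdivisions [9] give disjoint balanced convex regions, but these can be very long, and their lattice points need not be connected.

In this paper, we show that on the square lattice with unit injections, *the smallest achievable island size and the line capacity needed by the intact grid agree up to constants*. Thus a connected partition problem is approximated, within a constant factor, by a flow problem. Note that cutting the lattice at the transport distance, which is of order $F^*$, produces regions of order $(F^*)^2$ nodes. To reach size $O(F^*)$, we construct long, thin islands that are balanced and do not cross one another.

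We also treat real injections of comparable magnitude, with an error independent of the number of islands, and give a distributed version based on a modification of the consensus dynamics of [1]. Our constants are very large, so the results describe scaling and are not a ready-made operating procedure.

## II. Preliminaries and problem statement

*Notation.* For a function $z$ on the nodes and a node set $S$, we write $z(S)=\sum_{i\in S}z_i$. The set of lines with exactly one end in $S$ is $\partial S$.

*Power grid.* The grid $\mathcal G=(\mathcal V,\mathcal E)$ is the $N\times N$ square lattice, with $n=N^2$ nodes. Node $i$ injects active power $p_i$, positive for generators and negative for loads. We measure power in units of the largest injection and assume that, for an integer $\Gamma\ge1$,

$$1/\Gamma\le |p_i|\le 1\qquad\text{for all } i. \tag{1}$$

In the *unit case*, every $p_i$ is $\pm1$ and $\Gamma=1$. We assume $P_{\rm tot}:=p(\mathcal V)\ge0$. The opposite case is obtained by reversing all signs.

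*Islands and power imbalance.* An island is a node set inducing a connected subgraph. For a partition into islands $\mathcal V_1,\dots,\mathcal V_{n_\mu}$, let $P_l=p(\mathcal V_l)$. Following [1], put $J=\frac1{n_\mu}\sum_l|P_l|$ and $J^*=|P_{\rm tot}|/n_\mu$. Then

$$J-J^*=\frac2{n_\mu}\sum_l\max\{0,-P_l\}. \tag{2}$$

Hence $J=J^*$ exactly when every island is *self-sufficient*, that is, $P_l\ge0$.

*Line capacity.* A flow assigns values $f_{ij}=-f_{ji}$ to the lines, and $(\operatorname{div}f)_i=\sum_jf_{ij}$. It *serves $p$ with capacity $s$* if $|f_{ij}|\le s$ on every line and $\operatorname{div}f\le p$ at every node. Let $F^*$ be the least capacity with which $p$ can be served. By Gale's theorem [10],

$$F^*=\max\Big\{0,\ \max_{\varnothing\ne S\subsetneq\mathcal V}\frac{-p(S)}{|\partial S|}\Big\}. \tag{3}$$

For $s\ge F^*$, a serving flow can be computed in polynomial time. It can be taken integral if $p$ and $s$ are integral.

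*Control problem.* We leave $n_\mu\ge 1$ free and seek

$$s^*:=\min\big\{\max_l|\mathcal V_l| : \text{the partition has } J=J^*\big\}.$$

In a self-sufficient island, we can curtail generation until the total is zero and route power along a spanning tree. Each tree line carries the net power of its smaller side, which is at most $|\mathcal V_l|/2$ in magnitude. Therefore

$$s^*\ge 2F^*. \tag{4}$$

## III. A flow based partitioning strategy

Fix an integer $s\ge\max\{1,F^*\}$. Our strategy has three ingredients:

1. a *flow computation*, which can be carried out by a consensus protocol;
2. a *migration step*, which uses the flow to form nearly self-sufficient regions of diameter $O(s)$;
3. a *splitting algorithm*, which divides each region into islands of $O(s)$ nodes.

All proofs are given in Section V.

### A. Distributed flow computation

Let $\operatorname{sat}_s$ denote truncation to $[-s,s]$. We add a saturation and a leakage term to the virtual dynamics of [1]:

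$$\dot x_i=p_i-ax_i+\sum_{j:\{i,j\}\in\mathcal E}\operatorname{sat}_s(x_j-x_i),\qquad x(0)=0. \tag{5}$$

The link between saturated coupling and capacitated flows is known [11]. What we need is a convergence time independent of $n$.

**Lemma 1.** *Let $0<\rho<1$. Choose a positive integer $K$ with $(1+\rho/(32s))^K>(2K+1)^2$, and put $a=\rho/(4Ks)$. At every time $t\ge a^{-1}\ln(4/\rho)$, the flow $f_{ij}=\operatorname{sat}_s(x_i-x_j)$ serves $p+\rho$ with capacity $s$.*

### B. Migration step

A *strip* consists of three adjacent parallel segments of the lattice forming a rectangle. One of its two ends is designated as the *entry*. A subset $X$ of a strip is a *comb* if:

- $X$ is empty, or is connected and contains a node at the entry;
- the rest of the strip is connected and contains one of the three segments entirely.

**Lemma 2.** *Let a rectangle $Z$ be divided into parallel strips with entries on the same side. If*

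$$|\tau-p(Z)/2|\le |Z|/(6\Gamma), \tag{6}$$

*then there is a union $X$ of combs, one in each strip, with $\tau-1<p(X)\le\tau$.*

Let $f$ serve $p$ with capacity $s$, and put

$$u=p-\operatorname{div}f\ge0,\qquad \ell=54\Gamma s,\qquad L=180\Gamma\ell .$$

Suppose $N\ge2L$. Divide the columns and the rows into intervals of lengths between $L$ and $2L$. This gives *blocks* $(j,k)$, where $j$ indexes the column intervals. Join $(j,k)$ and $(j,k+1)$ into a *brick* when $k\equiv j\pmod 2$. Unpaired blocks are also bricks.

As in [12], we aggregate the flow between blocks. We then remove all vertical exchanges between bricks. If $(j,k)$ and $(j,k+1)$ lie in different bricks, choose an existing index $j'=j\pm1$ and reroute their net exchange along

$$(j,k)\to(j',k)\to(j',k+1)\to(j,k+1).$$

The middle step stays inside one brick. For each pair $e$ of horizontally adjacent blocks, let $t_e$ be the resulting net transfer from left to right.

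The *margin* of a block with $j>1$ consists of its leftmost $\ell$ columns. Let $Z_e$ be the first $L$ rows of the margin of the right block of $e$, divided into horizontal strips with entries on the left. Apply Lemma 2 with

$$\tau_e=\lfloor u(Z_e)/2\rfloor-t_e, \tag{7}$$

and let the resulting set $X_e$ migrate to the left brick.

The regions so obtained have the following form. A *panel* consists of a rectangle with $w$ columns and $h$ rows, called its *core*, and disjoint connected sets outside the core, called *fingers*. Each finger is assigned to an end node of a core row and is adjacent to it. Each end node has at most one finger. We require

$$w\ge150\Gamma,\qquad h\le5w,\qquad \text{every finger has at most } w/(48\Gamma)\text{ nodes}. \tag{8}$$

**Lemma 3.** *If $N\ge2L$, the migration step partitions $\mathcal V$ into panels $\mathcal P$ with $s\le w\le2L$ and $p(\mathcal P)\ge-2$. In the unit case with $f$ integral, $p(\mathcal P)\ge0$.*

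### C. Splitting algorithm

We sweep a panel row by row, collecting nodes in a buffer. A buffer with a large surplus or deficit is stored on a stack. It remains reachable through a column one node wide until it is cancelled against later rows. This is the usual non-crossing matching of parentheses, except that the connecting columns contain generators and loads of their own.

Fix a panel and an integer $\Lambda\ge w$, and put

$$T=50\Lambda,\qquad m=\lceil 96\Gamma T/w\rceil .$$

The last row, with its fingers, is the *floor*. Divide the other rows into halves $H_1,H_2$ of core widths $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$, each with its fingers. In either half, $(k,y)$ is the node in row $y$ and column $k$, with columns counted outward from the dividing line.

*Ties.* If $p(H_1)p(H_2)<0$, let $q=\lfloor\min_i|p(H_i)|/T\rfloor$. Otherwise let $q=0$. For $1\le k\le q$, *tie $k$* consists of columns $1,\dots,k$ of row $q-k+1$ in both halves. Its half in $H_i$ carries the *credit* $-T\operatorname{sign}p(H_i)$. The two credits of a tie cancel. The *balance* $b(S)$ of a set is $p(S)$ plus the credits of the half-ties it contains.

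The halves are processed separately. Each has a stack of *items* $I_1,\dots,I_d$ and a *buffer* $A$. Initially $d=q$, the item $I_k$ is the half of tie $k$, and $A=\varnothing$.

When row $y$ is reached, let $R_y$ consist of its nodes in columns greater than $d$, together with its finger. A subset of $R_y\cup\{(d,y)\}$ is *eligible* if it contains all or none of the set formed by the end node and its finger. To *close* a set means to put it aside as finished.

**Algorithm 1.** For $y=1,\dots,h-1$, do the following.

1. *Pop.* If $y\ge2$, $d\ge1$, and some eligible $X$ satisfies $b(I_d)+p(A)+p(X)\in(-1,0]$, close $I_d\cup A\cup X$. Then replace $A$ by $(R_y\cup\{(d,y)\})\setminus X$ and decrease $d$ by one. If there is no pop, add $R_y$ to $A$.
2. *Extend.* For each $k\le d$, add $(k,y)$ to $I_k$, unless that node belongs to a tie.
3. *Push.* Suppose there was no pop, $|p(A)|\ge T$, and either $d=0$ or $p(A)$ has the sign of $b(I_d)$. Then set $I_{d+1}=A$, increase $d$ by one, and empty $A$.
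4. *Cut.* If the last $2m+1$ rows, including this one, have had no pop, push or cut, close a part of $A$ with power in $(-1,0]$. This part is constructed from Lemma 2 in Section V-C.

At the end, let $U$ be the union of the floor, both buffers, all items of negative balance, and ten items of positive balance (all of them, if there are fewer). The *pieces* are $U$, the closed sets, and the remaining items. Merge pieces whenever they contain the two halves of a tie. The results are the islands, and the one containing $U$ is called *residual*.

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $p(\mathcal P)\ge-2$, this procedure partitions the panel $\mathcal P$ into islands of at most $C_0\Gamma\Lambda$ nodes. The residual island has at least $w$ nodes and power at least $\min\{0,p(\mathcal P)\}$. Every other island has at least $\Lambda$ nodes and power at least $-2$, or at least $0$ in the unit case.*

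### D. Main results

**Theorem III.1.** *There is an absolute constant $C\ge 1$ with the following property. Let $\mathcal G$ be a square lattice satisfying (1) and $P_{\rm tot}\ge0$, and let $s$ be an integer with $\max\{1,F^*\}\le s\le n$.*

*(i) There is a partition into islands with*

$$s\le|\mathcal V_l|\le C\Gamma^3s\quad\text{and}\quad P_l\ge-2\qquad\text{for all } l.$$

*In particular, $J-J^*\le4$.*

*(ii) In the unit case, the partition can be chosen with $J=J^*$. Consequently,*

$$2F^*\le s^*\le C(F^*+1). \tag{9}$$

*(iii) If $s\ge9\Gamma$ and $p-3/s$ can be served with capacity $s$, there is a partition with $J=J^*$ and $s\le|\mathcal V_l|\le8C\Gamma^3s$ for all $l$.*

*Each of these partitions can be computed in polynomial time.*

**Theorem III.2.** *Under the hypotheses of Theorem III.1, suppose that each node knows its injection, its coordinates, $N$, $\Gamma$ and $s$. The nodes can compute a partition into islands with*

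$$s\le|\mathcal V_l|\le8C\Gamma^3s\quad\text{and}\quad P_l\ge-3\qquad\text{for all } l.$$

*They need to run (5) for time $O(s^4\log^2(2s))$ and then exchange $O(s)$ rounds of messages, of unrestricted length, with their neighbours. The implied constants depend only on $\Gamma$.*

**Remark 1.** The lower bound on island size is essential to the meaning of (i), since single nodes already have $P_l\ge-1$. Some reserve, such as the $3/s$ per node in (iii), is needed to obtain $J=J^*$ with real injections. Indeed, for generic injections with $P_{\rm tot}=0$, only the partition into one island has $J=J^*$.

**Remark 2.** The migration rule of [1] can stall even when $F^*\le2$. Take $N\ge6$ even. Give the six central columns the injections $+1,+1,-1,+1,-1,-1$, and alternate $\pm1$ down every other column. Start with the left and right halves as islands. No boundary migration raises the smaller imbalance, so the rule stops with $J-J^*=N$. Theorem III.1 gives $J=J^*$ with islands of bounded size.

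**Remark 3.** Some assumption on the topology is necessary. On a path with injections $+1,+1,-1,+1,-1,\dots,+1,-1,-1$, every proper prefix has power $1$ or $2$ and the total is zero. Hence $F^*=2$, but $s^*=n$. On the other hand, (9) remains valid if lines of lattice length at most $\kappa$ are added, as in the triangular lattice, with $C$ depending on $\kappa$. Rerouting those lines along shortest lattice paths multiplies the required capacity by a factor depending only on $\kappa$, and (4) holds on every graph.

## IV. Application to random grids

Theorem III.1 reduces the optimal island size to the cut quantity (3). This allows us to determine its order when generators and loads are placed at random.

**Theorem IV.1.** *Let the injections on the square lattice be independent and uniform on $\{-1,+1\}$. There are absolute constants $c_1,c_2>0$ such that, with probability tending to one as $n\to\infty$,*

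$$c_1\log^{3/4}n\le s^*\le c_2\log^{3/4}n .$$

The exponent is the one found by Leighton and Shor [8] for the longest edge of an optimal bottleneck matching. Here it governs the *number of nodes* in disjoint connected sets covering the grid. The probabilistic input is a known estimate [13], and the new ingredient is (9).

## V. Proofs

We say that a family of node sets *reaches* $\tau$ if one of its members $X$ satisfies $\tau-1<p(X)\le\tau$. Suppose consecutive sets in a finite sequence differ by one node. Since $|p_i|\le1$, the sequence reaches every value between its smallest and largest power.

### A. The flow computation

*Proof of Lemma 1.* The difference $z$ of two solutions of the differential equation in (5) satisfies

$$\dot z_i=-az_i+\sum_jc_{ij}(t)(z_j-z_i),\qquad c_{ij}(t)\in[0,1].$$

Considering a coordinate of largest magnitude gives $\|z(t)\|_\infty\le e^{-at}\|z(0)\|_\infty$. Apply this to $x(t+\delta)-x(t)$, divide by $\delta$, and let $\delta\to0$. We obtain $\|\dot x(t)\|_\infty\le e^{-at}\le\rho/4$ at the stated times.

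By (5), $\operatorname{div}f-p=-ax-\dot x$. Suppose this exceeds $\rho$ at a node $i_0$, so that $-ax_{i_0}>3\rho/4$. We use a standard ball-growing argument. Let $S_k$ be the set of nodes reachable from $i_0$ in at most $k$ steps $i\to j$ along lines with $x_j<x_i+s$. For $j\in S_K$,

$$-ax_j>3\rho/4-aKs=\rho/2 .$$

Let $g$ serve $p$ with capacity $s$. Then $\operatorname{div}(f-g)>\rho/4$ throughout $S_K$.

Consider a line from $i\in S_k$ to $j\notin S_k$, where $k<K$. If $x_j\ge x_i+s$, then $f_{ij}=-s\le g_{ij}$. Otherwise $j\in S_{k+1}$ and $f_{ij}-g_{ij}\le2s$. Each node has at most four lines, so summing the divergence over $S_k$ gives

$$\tfrac\rho4|S_k|\le8s\,(|S_{k+1}|-|S_k|).$$

Thus $|S_K|\ge(1+\rho/(32s))^K>(2K+1)^2$. This is impossible, since $S_K$ lies within distance $K$ of $i_0$. ∎

### B. The migration step

*Proof of Lemma 2.* Consider a strip $S$ with middle segment $\mu$ and outer segments $\alpha,\beta$, where $p(\alpha)\ge p(\beta)$. Number their nodes from the entry. Starting with the empty set, add $\alpha_1$, then $\mu_1$ if it is a generator, then $\alpha_2$, then $\mu_2$ if it is a generator, and so on.

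Every set obtained is a comb. Indeed, the complement contains $\beta$, each remaining $\mu_j$ is adjacent to $\beta$, and each remaining $\alpha_j$ is adjacent to a remaining $\mu_j$. The last set has power

$$p(\alpha)+\frac12\Big(p(\mu)+\sum_{i\in\mu}|p_i|\Big)\ge\frac{p(S)}2+\frac{|S|}{6\Gamma}.$$

Treating the strips in turn leads, one node at a time, from the empty set to a set of power at least $p(Z)/2+|Z|/(6\Gamma)$. Using $\beta$ and the loads instead leads to power at most $p(Z)/2-|Z|/(6\Gamma)$. Joined at the empty set, these two sequences reach $\tau$. ∎

*Proof of Lemma 3.* The original net flow between adjacent blocks is at most $2Ls$ in magnitude. Each block has at most one vertical neighbour outside its brick. Hence at most two reroutings affect a pair $e$, and $|t_e|\le6Ls$. Also, $|(\operatorname{div}f)(Z_e)|\le2s(L+\ell)\le4Ls$. Therefore

$$|\tau_e-p(Z_e)/2|\le6Ls+2Ls+1\le9Ls=\frac{|Z_e|}{6\Gamma},$$

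so Lemma 2 applies.

Let $B$ be a brick, and let $E^+$ and $E^-$ be the pairs $e$ on its right and left sides. Then $|E^+|\le2$, and the rerouting ensures

$$(\operatorname{div}f)(B)=\sum_{E^+}t_e-\sum_{E^-}t_e .$$

By (7), the power of the brick after migration is

$$p(B)+\sum_{E^+}p(X_e)-\sum_{E^-}p(X_e)\ \ge\ u(B)+\sum_{E^+}\big(\lfloor u(Z_e)/2\rfloor-1\big)-\sum_{E^-}\lfloor u(Z_e)/2\rfloor .$$

The sets $Z_e$ with $e\in E^-$ are disjoint subsets of $B$, and $u\ge0$. The right side is therefore at least $-2$. In the unit case with $f$ integral, $p(X_e)=\tau_e$, so the terms $-1$ can be omitted.

The core is the brick without its margins. Its right fingers are the nonempty combs it receives. Its left fingers are the remainders of the strips and the margin rows outside the sets $Z_e$. These attach to distinct end nodes and have at most $3\ell$ nodes each. Finally, $2L\ge w\ge L-\ell\ge179\Gamma\ell$ and $h\le4L\le5w$, which gives (8). ∎

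### C. The splitting algorithm

*Proof of Lemma 4.* A half-row with its finger has at most $w$ nodes. Thus $|H_i|\le(h-1)w\le wT/10$, and $q\le\min\{h-1,w/10\}$.

Pushed sets are disjoint and have at least $T$ nodes each. Hence $d\le w/5$ throughout, and $R_y$ has at least

$$\lfloor w/2\rfloor-w/5\ge w/4+3 \tag{10}$$

core nodes.

There is no pop in row 1 and at most one in each later row. Thus $d\ge q-y+2$ at the start of any row $y\ge2$. The tie in row $y$ occupies only columns up to $q-y+1$. It follows that buffers and the sets $X$ contain no tie nodes, and every node is assigned exactly once. Moreover, the half of tie $k$ is still on the stack after row $q-k+1$.

*Step 1: eligible sets.* We claim that the eligible sets reach every value between their smallest and largest power.

First omit the end node and its finger. Start with all remaining loads, remove them one at a time, and then add the generators one at a time. By (1) and (10), this reaches an interval of length at least $w/(4\Gamma)$. Including the end node and its finger shifts the interval by at most $1+w/(48\Gamma)\le w/(4\Gamma)$. The two intervals overlap, which proves the claim. It also shows that the pop test only needs to inspect these two sequences.

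*Step 2: invariants.* We prove by induction that the following hold after row $y$.

- **(a)** Every item is connected, and $I_k$ contains $(k,y)$ whenever $k\ge q-y+1$.
- **(b)** The items have a common sign $\sigma$, with $T/2\le\sigma b(I_k)\le2T$.
- **(c)** If $d=0$, then $|p(A)|<T+1$. Otherwise, $-\sigma b(I_d)<\sigma p(A)<T+1$.
- **(d)** If row $y$ had neither a pop nor a push, then $A$ is connected and contains $R_y$. Otherwise, $A$ lies in row $y$ and its finger, and each of its components contains a core node in a column greater than $d$.

Note that (b) and (c) give $|p(A)|\le2T$. All four statements hold after row 1, where $A=R_1$ and no push or cut occurs. Let $y\ge2$. We first check them before a possible cut.

After a pop or push, (d) is immediate. If there is no pop, the previous instance of (d) shows that $A\cup R_y$ is connected. This gives (d) in the remaining case. It also shows that a pushed item is connected and contains the required node. Every node added to an older item lies directly below a node of that item. The item in position $q-y+1$, if this index is positive, is the half-tie in row $y$. This proves (a).

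An item enters the stack with $T\le|b|\le T+1+w$ and with the sign of any items below it. It then receives at most $h\le T/10$ nodes. Its sign therefore never changes, and (b) holds.

After a pop or push, (c) follows from $|p(A)|\le w<T/2$. Suppose neither occurs. If $d=0$, then $|p(A)|<T$. If $d\ge1$, then $\sigma p(A)<T$. In the latter case, let $\theta$ and $\theta'$ be the values of $b(I_d)+p(A)$ before and after the row is added. Then

$$\sigma\theta>0,\qquad \theta'=\theta+p(R_y\cup\{(d,y)\}).$$

If $\sigma\theta'\le0$, the eligible sets would reach $-\theta$ by Step 1, causing a pop. If $\theta'\in(-1,0]$, the whole set $R_y\cup\{(d,y)\}$ would cause a pop. Hence

$$\theta'>0\ \text{ if }\sigma=1,\qquad \theta'\le-1\ \text{ if }\sigma=-1 .$$

This proves (c). It also shows that (c) survives a cut, since a cut increases $p(A)$ by an amount in $[0,1)$.

*Step 3: cuts.* Suppose a cut is due in row $y$. The value of $d$ has been constant for $2m+1$ rows. Let $A_0$ be the buffer after row $y-m-1$, and let

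$$D=R_{y-m}\cup\dots\cup R_{y-1}.$$

The set $A_0$ is connected and contains $R_{y-2m},\dots,R_{y-m-1}$. Thus $|A_0|\ge mw/4\ge\Lambda$.

Obtain a rectangle $Z$ from $D$ by removing the fingers and the outermost one, two or three columns, so that its width is divisible by three. By (8) and (10),

$$|Z|\ge\frac{mw}4,\qquad |D\setminus Z|\le m\Big(3+\frac w{48\Gamma}\Big)\le\frac{mw}{24\Gamma}.$$

Both $A_0$ and $A_0\cup D$ were buffers, so $|p(A_0)+p(D)/2|\le2T$. By the choice of $m$,

$$|p(A_0)+p(Z)/2|\le2T+\frac{mw}{48\Gamma}\le\frac{mw}{24\Gamma}\le\frac{|Z|}{6\Gamma}.$$

Apply Lemma 2 to $Z$, with vertical strips, entries at the top, and $\tau=-p(A_0)$. The cut closes $A_0\cup X$. This set is connected, has at least $\Lambda$ nodes, and has power in $(-1,0]$.

The new buffer is $(D\setminus X)\cup R_y$. It is connected, because $D\setminus Z$ and the remainder of every strip are connected and adjacent to $R_y$. Thus (d) is preserved, which completes the induction.

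*Step 4: pops and sizes.* Just before a pop,

$$|p(A)|\ge T/2-w-1>\Lambda\ge w .$$

By (d), the preceding row had neither a pop nor a push. Hence $A$ is connected and contains all columns greater than $d$ in row $y-1$. Since $d\ge q-y+2$, (a) shows that $I_d$ contains $(d,y-1)$. Therefore $I_d\cup A$ is connected, and every core node of $X$ lies directly below it. The closed set is connected and has at least $\Lambda$ nodes.

Thus every closed set is connected, has at least $\Lambda$ nodes, and has balance in $(-1,0]$. In the unit case its balance is an integer, hence zero.

The cut rule ensures that a buffer meets at most $3m+2$ rows. It therefore has $O(\Gamma\Lambda)$ nodes. The same bound follows for every item and every closed set.

*Step 5: the islands.* The floor has at most $2w$ nodes, so

$$b(H_1)+b(H_2)\ge-2-2w\ge-T .$$

If $p(H_1)p(H_2)<0$, the choice of $q$ makes one of these balances smaller than $T$ in magnitude. Otherwise they do not have opposite signs. In both cases, $b(H_i)\ge-2T$ for each half.

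Closed sets have nonpositive balance. Hence, at the end of the sweep of either half,

$$p(A)+\sum_kb(I_k)\ge-2T. \tag{11}$$

Since $|p(A)|\le2T$, each half has at most eight negative items. Thus $U$ contains at most 26 items. It is connected through the floor by (a), (d) and $q\le h-1$.

Every piece other than $U$ contains at most one half-tie. The residual island therefore has at most 27 pieces, and every other island has at most two. All islands are connected and have $O(\Gamma\Lambda)$ nodes. Credits cancel within each island, so its power is the sum of the balances of its pieces.

Each piece other than $U$ has balance greater than $-1$, and at least $0$ in the unit case. This gives the power bounds for non-residual islands.

Among these pieces, only an item that started as a half-tie with positive credit can have fewer than $\Lambda$ nodes. The other half of that tie has negative credit, so it lies in a closed set or in $U$. Hence every non-residual island has at least $\Lambda$ nodes.

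The residual island contains the floor, so it has at least $w$ nodes. If $U$ contains all positive items, the other islands consist of closed sets and have nonpositive power. The residual power is then at least $p(\mathcal P)$.

Otherwise, $U$ contains ten positive items. In each half, the buffer and the negative items have total balance at least $-2T$. This follows from (11) if there are negative items, and from $|p(A)|\le2T$ if there are none. The residual power is therefore at least

$$10\cdot T/2-4T-2w-26\ge0. \qquad ∎$$

### D. The main theorems

*Proof of Theorem III.1.* Take a flow serving $p$ with capacity $s$, integral in the unit case. There are three cases.

- If $N\ge2L$, apply Lemma 3, and then apply Lemma 4 to each panel with $\Lambda=2L$.
- If $150\Gamma\le N<2L$, the grid itself is a panel without fingers. Apply Lemma 4 with $\Lambda=2L$. The residual island has nonnegative power. Merge it with an adjacent island, if there is one.
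- If $N<150\Gamma$, use the single island $\mathcal V$.

Since $L=9720\Gamma^2s$ and $s\le n$, all islands have between $s$ and $C\Gamma^3s$ nodes, for an absolute constant $C$. Their powers are at least $-2$, and at least $0$ in the unit case. Together with (2), this proves (i) and the first statement of (ii).

For (9), combine (4) with the choice $s=\max\{1,\lceil F^*\rceil\}$. This choice is allowed because (4) gives $F^*\le n/2$.

Next, suppose a flow serves $p+\rho$ with capacity $s$, where $|\rho|\le1/(3\Gamma)$. The injections $(p+\rho)/(1+|\rho|)$ satisfy (1) with $2\Gamma$ in place of $\Gamma$, and the rescaled flow serves them. Applying the construction to these injections gives

$$s\le|\mathcal V_l|\le8C\Gamma^3s,\qquad P_l\ge-2(1+|\rho|)-\rho|\mathcal V_l|. \tag{12}$$

For $\rho=-3/s$ and $s\ge9\Gamma$, the last expression is positive. This proves (iii).

Apart from the flow computation, the construction only scans the explicit sequences of sets described above. It therefore runs in polynomial time. ∎

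*Proof of Theorem III.2.* Apply Lemma 1 with $\rho=1/(10C\Gamma^3s)$. We may take $K=O((s/\rho)\log(2s/\rho))$, which gives the stated running time for (5). The resulting flow serves $p+\rho$, and (12) gives $P_l\ge-3$.

Each panel and its islands are determined by the injections and flows within distance $O(L)$ of its brick. Every node can collect the data determining its island in $O(L)$ rounds and apply the construction with fixed tie-breaking rules. If $N<2L$, it can collect the whole grid in that time. ∎

### E. Random grids

*Proof of Theorem IV.1.* Let $\delta S$ be the edge boundary of $S$ in the infinite lattice, and define

$$M_N(z)=\max_{\varnothing\ne S\subseteq\mathcal V}\frac{z(S)}{|\delta S|}.$$

The maximum is attained on a connected set, since numerator and denominator are additive over components. For independent standard Gaussian variables $g_i$,

$$\mathbb E M_N(g)=\Theta(\log^{3/4}N). \tag{13}$$

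This is given by Theorem 1.6, Proposition 2.2 and equation (11) of Ding and Wirth [13], who trace the estimate to [8] and to work of Talagrand.

We first transfer (13) to random signs. Writing $g_i$ as an independent sign times $|g_i|$, convexity gives $\mathbb EM_N(p)\le\sqrt{\pi/2}\,\mathbb EM_N(g)$.

For the lower bound, let $r=\lfloor N^{1/4}\rfloor$ and $\nu=\lfloor N/r\rfloor$. Take an $r\times r$ array of squares $B$ of side $\nu$, and put $\xi_B=p(B)/\nu$. Restricting to unions of squares gives $M_N(p)\ge M_r(\xi)$.

By the $L^1$ Berry–Esseen bound [14], the $\xi_B$ can be coupled with independent standard Gaussians $g_B$ so that $\mathbb E|\xi_B-g_B|=O(1/\nu)$. Hence

$$\mathbb EM_N(p)\ge\mathbb EM_r(g)-O(r^2/\nu)=\Omega(\log^{3/4}N).$$

Let $S$ attain $M_N(p)$. Resampling one sign lowers $M_N$ by at most $2/|\delta S|$ if the node is in $S$, and cannot lower it otherwise. Since $|\delta S|^2\ge16|S|$, the Efron–Stein inequality [15, Theorem 3.1] gives $\operatorname{Var}M_N(p)\le1/4$. Thus both $M_N(p)$ and $M_N(-p)$ are $\Theta(\log^{3/4}N)$ with probability tending to one.

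Work on this event. Reverse all signs if necessary, so that $P_{\rm tot}\ge0$; this does not change $s^*$. By (3) and $|\partial S|\le|\delta S|$, we have $F^*\ge M_N(-p)$.

For the upper bound, we claim that every nonempty proper subset $S$ satisfies

$$\min\{|\delta S|,|\delta(\mathcal V\setminus S)|\}\le3|\partial S|. \tag{14}$$

At most $|\partial S|$ rows and columns meet both sets, and each row or column has two edges leaving the grid at its ends. This proves (14) if one of the sets contains no complete row or column. Otherwise, the two sets contain parallel complete rows or columns, so $|\partial S|\ge N$. One of the sets meets at most $2N$ of the $4N$ edges leaving the grid, and (14) follows again.

Since $-p(S)\le p(\mathcal V\setminus S)$, (14) yields

$$F^*\le3\max\{M_N(p),M_N(-p)\}.$$

Hence $F^*=\Theta(\log^{3/4}n)$, and (9) completes the proof. ∎

## VI. Conclusions

On a square lattice with unit injections, the line capacity needed by the intact grid determines, up to constants, how small its self-sufficient islands can be. For real injections of comparable magnitude, the same construction keeps $J-J^*$ bounded regardless of the number of islands. It can also be run locally once a bound on the capacity is known.

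Our model concerns lossless active power balance and does not address voltage limits, transients or generator coherency. The constants are large, the islands may be thin, and we have not tested the construction on benchmark networks. Reducing the constants and characterizing the topologies for which (9) holds remain open.

## References

[1] F. Lo Iudice, R. Cardona-Rivera, A. Grotta, M. Coraggio, and M. di Bernardo, "Consensus-based distributed intentional controlled islanding of power grids," arXiv:2301.01167, 2023.

[2] E. Győri, "On division of graphs to connected subgraphs," in *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai, vol. 18, 1978.

[3] L. Lovász, "A homology theory for spanning trees of a graph," *Acta Math. Acad. Sci. Hungar.*, vol. 30, 1977.

[4] M. T. Hajiaghayi, M. JafariRaviz, A. Kaviani, and S. Mohammadkhani, "Breaking the exponential barrier: The first polynomial-time algorithm for the Győri–Lovász theorem," arXiv:2608.30945, 2026.

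[5] S. Soltan, M. Yannakakis, and G. Zussman, "Doubly balanced connected graph partitioning," in *Proc. ACM-SIAM SODA*, 2017; arXiv:1607.06509.

[6] M. Laczkovich, "Uniformly spread discrete sets in $\mathbb R^d$," *J. London Math. Soc.*, vol. 46, 1992.

[7] M. Sodin and B. Tsirelson, "Uniformly spread measures and vector fields," arXiv:0801.2505, 2008.

[8] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[9] S. Bespamyatnikh, D. Kirkpatrick, and J. Snoeyink, "Generalizing ham sandwich cuts to equitable subdivisions," *Discrete Comput. Geom.*, vol. 24, 2000.

[10] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[11] M. Bürger, D. Zelazo, and F. Allgöwer, "Hierarchical clustering of dynamical networks using a saddle-point analysis," *IEEE Trans. Autom. Control*, vol. 58, 2013.

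[12] A. S. Marks and S. T. Unger, "Borel circle squaring," *Ann. of Math.*, vol. 186, 2017.

[13] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, vol. 172, 2023. Numbering follows arXiv:2011.08768.

[14] C.-G. Esseen, "On mean central limit theorems," *Kungl. Tekn. Högsk. Handl. Stockholm*, no. 121, 1958.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
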